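# Long-Horizon Target Hitting and the Number of Options Needed for Early Retirement

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the largest probability with which an undiscounted Markov decision process accumulates a reward target by a distant deadline $n$. The model has countably many states, general action sets, bounded rewards, a uniformly recurrent state and a positive optimal growth rate. Nearly optimal actions must have nearly the same positive variance, in a Hölder sense. We prove that the optimal probability is a normal distribution function corrected by an explicit premium, which can be bounded, logarithmic or a power of $n$. For Hölder exponents above $1/3$ the error is $O(n^{-1/2})$. We then price the options of a retirement fund in a regime-switching market with bounded returns and a nondegenerate growth-optimal portfolio. At a fixed confidence level, the best menu of $K$ portfolios per regime raises the logarithm of the attainable wealth above that of the growth-optimal policy by $\rho^2K\tanh(\log n/(2K))+O(1)$. Here $\rho^2$ is an explicit squared correlation, and the error is uniform in $K$ and $n$. If $\rho>0$, order $(\log n)^{3/2}$ portfolios are necessary and sufficient to come within a constant factor of unrestricted allocation.**

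***Index Terms*—Berry–Esseen bound, growth-optimal portfolio, Markov decision processes, menu size, target hitting time.**

## I. Introduction

This paper concerns an investor who wants her savings to reach a target by a deadline, and whose fund lets her choose once a period from a short menu of portfolios. Boda, Filar, Lin, and Spanjers [1] formulated this as a Markov decision process (MDP) and solved it by dynamic programming on the state and the remaining target. They compared the optimal policy numerically with policies that never reallocate, and a menu of three portfolios with a menu of six. Their experiments raise two questions. How much is gained by steering toward the target? How many options must a fund offer for its members to collect that gain? We answer both for long horizons.

The theory of threshold criteria [1]–[3] provides optimality equations and existence results. Limit theory for MDPs has largely concerned average-optimal or fixed stationary policies [4], [5], and the approximation of action sets by finite ones has been studied for expected costs [6]. In investment, Kelly's growth-optimal policy [7] minimizes the *expected* time to a distant target up to a bounded term [8], [9]. With a deadline and a complete market, the problem reduces to a Neyman–Pearson test [10], [11], and Strassen's expansion for such tests [12] contains a term $\frac12\log n$. Recent work on testing by betting gives conditions under which deviating from Kelly's rule helps, and describes the general deadline problem as intractable [13], [14]. Long [15] proves first-order quantile optimality of Kelly's rule and asks about higher orders.

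More precisely, under the recurrence and variance assumptions of Section II-A, Theorem 1 shows that the optimal probability of accumulating $x$ within $n$ stages is

$$\Phi(z)+\frac{\phi(z)}{\sigma\sqrt n}\,\Lambda_n(z)+O(n^{-\delta}),\qquad z=\frac{ng-x}{\sigma\sqrt n}.\tag{1}$$

Here $\Phi$ and $\phi$ are the standard normal distribution function and density, $g$ is the optimal average reward, and $\sigma^2$ is the associated variance. The premium $\Lambda_n(z)$ is computed from ordinary average-reward problems. The exponent $\delta$ equals $1/2$ when the Hölder exponent of the variance exceeds $1/3$.

The error in (1) is uniform over action sets that obey the same bounds, so we can optimize the menu itself. For the market of Section III, Theorem 2 shows that the largest logarithmic target attainable with confidence $\alpha$ from a menu of size $K$ is

$$ng-\sigma\sqrt n\,\Phi^{-1}(\alpha)+\rho^2K\tanh\frac{\log n}{2K}+O(1).\tag{2}$$

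Theorem 1 also yields the exact leading constant in Bolthausen's martingale bound [16] for bounded increments with unit conditional variances. We know of no published analog of (1) for general MDPs, or of (2) for finite $K$.

The difficulty is that the last few stages produce approximation errors of order one, and a controller can steer toward those errors. We therefore construct upper and lower barriers that absorb the errors by translating the target. The state correctors follow the perturbed test function method [17], and trading a decaying error for a translation is borrowed from the study of traveling fronts [18].

Section II proves (1), Section III proves (2), and Section IV interprets the results.

## II. Background and Preliminary Results

### A. Model Description

The state space $S$ is countable and each action set $A(i)$ is a nonempty Borel space. When action $a$ is taken in state $i$, the next state $J$ and the reward $r$ have a joint law that is measurable in $a$, and $|r|\le B$. We write $E_{i,a}$ for the corresponding expectation. Policies may be randomized and may depend on the history, the target and the deadline.

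Let $i_t$ be the state after $t$ stages and $W_t$ the sum of the first $t$ rewards. Put

$$\tau(x)=\inf\{t\ge0:W_t\ge x\},\qquad L_n^*(i,x)=\sup_\pi P_\pi(\tau(x)\le n\mid i_0=i).$$

For $0<\alpha<1$, the *attainable target* is $x_n(\alpha)=\sup\{x:L_n^*(i,x)\ge\alpha\}$.

*Assumption 1:* There are a state $o$ and a number $T_0$ such that the first time $T\ge1$ with $i_T=o$ has mean at most $T_0$, for every initial state and policy.

This is a classical recurrence condition [19]. Under it, for every bounded measurable $f$, the equation

$$\bar f+w(i)=\sup_a\{f(i,a)+E_{i,a}w(J)\},\qquad w(o)=0\tag{3}$$

has exactly one solution with $w$ bounded. Namely, $w(i)=\sup_\pi E_\pi\sum_{t<T}(f(i_t,a_t)-\bar f)$, and the optimal average reward $\bar f$ is the number that makes this expression vanish at $o$. The formula gives three properties.

1. The map $f\mapsto\bar f$ is convex.
2. Changing $f$ by at most $\epsilon$ changes $\bar f$ by at most $\epsilon$ and $w$ by at most $2T_0\epsilon$.
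3. If $|\sup_af(i,a)|\le\epsilon$ for all $i$, then $|\bar f|\le\epsilon$ and $\|w\|_\infty\le2T_0\epsilon$.

Let $(g,u)$ solve (3) for $f(i,a)=E_{i,a}r$, and put

$$\xi=r+u(J)-u(i)-g,\qquad \Delta(i,a)=-E_{i,a}\xi .$$

Then $\xi$ is bounded and $\inf_a\Delta(i,a)=0$. The number $\Delta$ is the growth that an action gives up.

*Assumption 2:* We have $g>0$. There are $\sigma>0$, $p\in(1,2]$, $C_0$, and a bounded function $v$ on $S$ such that $q(i,a):=E_{i,a}[\xi^2+v(J)]-v(i)-\sigma^2$ satisfies

$$|q(i,a)|\le C_0\,\Delta(i,a)^{1-1/p}\quad\text{for all }i,a.\tag{4}$$

*Remark:* Suppose $S$ is finite. If the action sets are finite and each state has a single action with $\Delta=0$, then (4) holds with $p=2$, where $(\sigma^2,v)$ solves the variance equation of that policy. If the action sets are compact and semialgebraic, and $\Delta,q$ are continuous and semialgebraic, then (4) holds for some $p>1$ as soon as $q=0$ wherever $\Delta=0$. This is the Łojasiewicz inequality [20]. The assumption excludes optimal policies with different variances, for which non-Gaussian limits are known to occur [21], [22].

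*Definition 1:* Put $m(i,a)=E_{i,a}[\xi^3/6+\xi v(J)/2]$. For real $\theta,\lambda$, let $H(\theta,\lambda)$ and $w(\cdot\,;\theta,\lambda)$ solve (3) for

$$f_{\theta,\lambda}=-\Delta+\tfrac12\theta q+\lambda m .$$

Let $\Psi(i,a)=f_{\theta,\lambda}(i,a)+E_{i,a}w(J)-w(i)-H$, so that $\sup_a\Psi(i,a)=0$.

*Definition 2:* Let $Z$ be standard normal. The *premium* is

$$\Lambda_n(z)=\sum_{t=1}^{n-1}E\,H\Big(-\frac{Z_t}{\sigma\sqrt t},\frac{Z_t^2-1}{\sigma^2t}\Big),\qquad Z_t=\sqrt{\tfrac tn}\,z+\sqrt{1-\tfrac tn}\,Z.\tag{5}$$

Set $\delta=1/2$ if $p>3/2$. Otherwise fix any $\delta\in(0,p-1)$. Constants in this section depend only on $B,T_0,g,\sigma,p,C_0,\|v\|_\infty$ and $\delta$.

*Lemma 1:* Let $\epsilon>0$, $|\theta|^p\le\epsilon$ and $|\lambda|\le\epsilon$. Then $|H|+\|w\|_\infty\le C\epsilon$, and

$$|\Psi+\Delta|\le\tfrac12\Delta+C\epsilon,\qquad \Psi+\kappa\Delta\le C\kappa\epsilon\quad(0\le\kappa\le\tfrac12).\tag{6}$$

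If $(\theta',\lambda')$ obeys the same bounds and has solution $(H',w')$, then

$$|H-H'|+\|w-w'\|_\infty\le C\big(\epsilon^{1-1/p}|\theta-\theta'|+|\lambda-\lambda'|\big).\tag{7}$$

*Proof:* By (4) and Young's inequality, $|f_{\theta,\lambda}+\Delta|\le\Delta/2+C\epsilon$. Hence $|\sup_af_{\theta,\lambda}|\le C\epsilon$, and property 3 bounds $H$ and $w$. The first inequality in (6) follows. For the second, $\Psi\le0$ gives $\Psi\le2\kappa\Psi\le-\kappa\Delta+C\kappa\epsilon$.

By (6), all actions with $\Delta>C_1\epsilon$, for a suitable $C_1$, can be deleted without changing either solution of (3). The remaining actions have $|q|\le C\epsilon^{1-1/p}$, so property 2 gives (7). □

### B. Barriers for the Optimality Equation

In this subsection we divide the rewards by $\sigma$, so that $\sigma=1$. The variable $s$ counts the remaining stages, $y$ is the surplus over schedule, and $z=y/\sqrt s$. Write

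$$\varphi_s(y)=s^{-1/2}\phi(z),\qquad \chi(z)=(1+z^2)^{-2},\qquad \omega(z)=(1+z^2)^N\phi(z),$$

where the absolute constant $N$ may increase from line to line. Note that $\omega\le C\chi$. Bounds on derivatives of Lipschitz functions refer to local Lipschitz constants.

Let $H_s(z)$, $w_s(i,z)$ and $\Psi_s(i,a,z)$ be the quantities of Definition 1 at

$$\theta=\varphi_s'/\varphi_s=-z/\sqrt s,\qquad\lambda=\varphi_s''/\varphi_s=(z^2-1)/s .$$

Lemma 1 applies with $\epsilon=(1+z^2)s^{-p/2}$ and gives

$$|H_s|+|\partial_zH_s|+|w_s|+|\partial_zw_s|+s|\partial_sw_s|\le C(1+z^2)s^{-p/2}.\tag{8}$$

Define

$$b_s(y)=\varphi_s(y)H_s(z),\qquad e_s(i,y)=\varphi_s(y)w_s(i,z),\qquad D_s=\sum_{t=1}^{s-1}\varphi_{s-t}*b_t .$$

By (8),

$$|b_s|+|e_s|\le Cs^{-(p+1)/2}\omega,\qquad|\partial_yb_s|+|\partial_ye_s|+|\partial_se_s|\le Cs^{-1-p/2}\omega.\tag{9}$$

*Lemma 2:* For $s\ge2$ we have $D_s(y)=\varphi_s(y)\Lambda_s(z)$ and

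$$|D_s^{(j)}(y)|\le Cs^{(1-p-j)/2}(\log s)\,\omega(z),\qquad0\le j\le3.\tag{10}$$

The fourth derivative obeys the bound for $j=3$.

*Proof:* As a function of $y'$, the ratio $\varphi_{s-t}(y-y')\varphi_t(y')/\varphi_s(y)$ is the density of $\sqrt t\,Z_t$, with $Z_t$ as in (5) for $n=s$. This proves the identity.

Under this density, both $y'/\sqrt t$ and $(y-y')/\sqrt{s-t}$ are bounded by $|z|+|Z|$. Also $\varphi_t^{(j)}/\varphi_t$ is $t^{-j/2}$ times a fixed polynomial in the normalized argument.

For $t\le s/2$, or for any $t$ when $j=0$, place all derivatives on $\varphi_{s-t}$. The $t$th term is then at most $Cs^{-(j+1)/2}t^{-p/2}\omega$. These terms sum to at most $Cs^{(1-p-j)/2}(\log s)\omega$.

For $t>s/2$ and $j\ge1$, place one derivative on $b_t$ and the rest on $\varphi_{s-t}$. The term is at most $Cs^{-1-p/2}(s-t)^{-(j-1)/2}\omega$. The sum of $(s-t)^{-(j-1)/2}$ has order $s,\sqrt s,\log s,1$ for $j=1,2,3,4$, respectively. □

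Fix $\gamma$ with $\max\{\delta,(p-1)/2\}<\gamma<p-1$, and put $Q_s(y)=s^{-\gamma}\chi(z)$. Then

$$\partial_sQ_s=s^{-1-\gamma}\chi(z)\Big(2-\gamma-\frac2{1+z^2}\Big),\qquad|\partial_s^2Q_s|\le Cs^{-2-\gamma}\chi,\qquad|\chi''|\le\frac{C\chi}{1+z^2}.$$

Since $\gamma<1$, Taylor's formula gives

$$E_{i,a}Q_s(y+\xi)-Q_{s+1}(y)\le-\Delta s^{-1/2-\gamma}\chi'+s^{-1-\gamma}\chi\Big(\frac C{1+z^2}+\frac Cs-1\Big).$$

Choose $M>0$ so that $\chi(z)\,(C/(1+z^2)-1/4)\le M\phi(z)$ for all $z$. This is possible because the left side is negative for large $|z|$. For large $s$ we obtain

$$E_{i,a}Q_s(y+\xi)-Q_{s+1}(y)\le-\Delta s^{-1/2-\gamma}\chi'+s^{-1-\gamma}\big(M\phi-\tfrac12\chi\big).\tag{11}$$

With $M$ now fixed, let $c_s=M\sum_{1\le t<s}t^{-1/2-\gamma}$ and define

$$D_s^\pm=D_s\pm c_s\varphi_s,\qquad F_s^\pm(y)=\Phi(z)+D_s^\pm(y),$$

$$G_s^\pm(i,y)=F_s^\pm(y)+\tfrac12v(i)(F_s^\pm)''(y)+e_s(i,y),\qquad U_s^\pm=G_s^\pm\pm Q_s .$$

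Since $1/2+\gamma>p/2$, the functions $D_s^\pm$ also satisfy the bounds of Lemma 2.

*Lemma 3:* There is $s_0$ such that the following hold for $s\ge s_0$.

i) Everywhere $U_s^+\ge0$ and $U_s^-\le1$. Moreover, $U_s^+\ge1$ if $z\ge\frac12\log s$, and $U_s^-\le0$ if $z\le-\frac12\log s$.

ii) If $U_{s+1}^+(i,y)<1$, then $E_{i,a}U_s^+(J,y+\xi)\le U_{s+1}^+(i,y)$ for every $a$.

iii) For each $(i,y)$ there is an action, Borel in $y$, with $E_{i,a}U_s^-(J,y+\xi)\ge U_{s+1}^-(i,y)$.

*Proof:* By (9) and (10),

$$|G_s^\pm-\Phi(z)|\le Cs^{(1-p)/2}(\log s)\,\omega(z).\tag{12}$$

For $|z|\le\log s$, the right side is $o(\Phi(-|z|))$. For $|z|\ge\frac12\log s$, both the right side and $\Phi(-|z|)$ are $o(Q_s)$. All $o(\cdot)$ terms in this proof are uniform as $s\to\infty$. This proves i).

We next expand one stage. Write $\doteq$ for equality up to an error of at most $Cs^{-p}(\log s)\chi(z)$, and drop the superscript $\pm$. By (9) and Lemma 2,

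$$F_s^{(4)}\doteq D_s'''\doteq\partial_yb_s\doteq\partial_ye_s\doteq\partial_se_s\doteq0 .$$

Since $\chi(z+h)\le4(1+h^2)^2\chi(z)$, such errors keep their form after a bounded shift, and after convolution with $\varphi_1$ or $\varphi_1'$. Taylor's formula and the definitions of $q$ and $m$ give

$$E_{i,a}G_s(J,y+\xi)\doteq F_s-\Delta F_s'+\tfrac12\big(q+1+v(i)\big)F_s''+mF_s'''+E_{i,a}e_s(J,y).$$

By construction, $F_{s+1}=\varphi_1*(F_s+b_s)\pm Ms^{-1/2-\gamma}\varphi_{s+1}$. Using $(\varphi_1*b_s)''=\varphi_1'*b_s'$, we get

$$G_{s+1}(i,y)\doteq F_s+\tfrac12\big(1+v(i)\big)F_s''+b_s+e_s(i,y)\pm Ms^{-1-\gamma}\phi(z).$$

Subtracting,

$$E_{i,a}G_s(J,y+\xi)-G_{s+1}(i,y)\doteq\varphi_s\Psi_s-\Delta(D_s^\pm)'+\tfrac12q(D_s^\pm)''\mp Ms^{-1-\gamma}\phi .\tag{13}$$

By (4) and Young's inequality, $|q|s^{-(p+1)/2}\le C(\Delta s^{-p/2}+s^{-p})$. Combine this with (10), (11) and (13). The terms containing $M$ cancel. Since $p>1+\gamma$, for large $s$ we obtain

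$$\pm\big[E_{i,a}U_s^\pm(J,y+\xi)-U_{s+1}^\pm(i,y)-\varphi_s\Psi_s\big]\le\Delta\,\Gamma-\tfrac14s^{-1-\gamma}\chi,\tag{14}$$

where

$$\Gamma=Cs^{-p/2}(\log s)\,\omega+s^{-1/2-\gamma}\max\{-\chi',0\}.$$

We shall use two consequences of $p>1+\gamma$ and the decay of $\phi$:

- If $|z|\le\log s$, then $\epsilon\Gamma=o(s^{-1-\gamma}\chi)$, where $\epsilon=(1+z^2)s^{-p/2}$.
- If $|z|>\log s$, then $\omega=o(s^{-3}\chi)$.

To prove iii) for $|z|\le\log s$, choose $a$ with $\Psi_s>-s^{-2}$. By (6), $\Delta\le C\epsilon$. For $|z|>\log s$, choose $a$ with $\Delta\le1/s$. In both cases $\varphi_s|\Psi_s|+\Delta\Gamma=o(s^{-1-\gamma}\chi)$, so (14) gives the claim. The sets $\{y:\Psi_s(i,a,z)>-s^{-2}\}$, indexed by $a$, form an open cover of the line. A countable subcover gives a Borel choice.

To prove ii), consider four cases.

1. If $z>\log s$, then $U_{s+1}^+\ge1$ by i).
2. If $z<-\log s$, then $\chi'>0$, so $\Delta\Gamma=o(s^{-1-\gamma}\chi)$. Use (14) and $\Psi_s\le0$.
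3. If $|z|\le\log s$ and $-s^{-\gamma}\chi'(z)\le\phi(z)/4$, then $\kappa=\Gamma/\varphi_s\le1/2$ for large $s$. By (6), $\varphi_s\Psi_s+\Delta\Gamma\le C\epsilon\Gamma=o(s^{-1-\gamma}\chi)$. Again use (14).
4. If $|z|\le\log s$ and $-s^{-\gamma}\chi'(z)>\phi(z)/4$, then $z$ is positive and tends to infinity with $s$. Since $-\chi'\le4\chi/z$, we have $Q_{s+1}(y)\ge z\phi(z)/32$. By (12), $1-G_{s+1}^+(i,y)\le4\phi(z)$. Hence $U_{s+1}^+\ge1$ for large $s$. □

### C. Long Horizon Model

*Theorem 1:* Under Assumptions 1 and 2, for all $n\ge2$, $i\in S$ and real $x$,

$$\Big|L_n^*(i,x)-\Phi(z)-\frac{\phi(z)}{\sigma\sqrt n}\Lambda_n(z)\Big|\le Cn^{-\delta},\qquad z=\frac{ng-x}{\sigma\sqrt n}.\tag{15}$$

The same holds with $\sup_\pi P_\pi(W_n\ge x)$ in place of $L_n^*$.

*Proof:* The statement is invariant under scaling, so let $\sigma=1$. Enlarge $s_0$ so that $sg\ge\frac12\sqrt s\log s$ for $s\ge s_0$. We may assume $n>s_0$. Put

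$$y_t=W_t+u(i_t)+(n-t)g-x,$$

so that $y_{t+1}-y_t$ is the variable $\xi$ of that stage. By Lemma 3 i), there is a constant $c_*$ such that:

- $U_s^+(j,y+c_*)\ge1$ if $s\ge s_0$ and $y\ge sg-\|u\|_\infty$;
- $U_{s_0}^+(j,y+c_*)\ge1$ if $y\ge-s_0B-\|u\|_\infty$;
- $U_{s_0}^-(j,y-c_*)\le0$ if $y<s_0(g+B)+\|u\|_\infty$.

Under any policy, $\min\{1,U_{n-t}^+(i_t,y_t+c_*)\}$ is a nonnegative supermartingale for $t\le n-s_0$, by Lemma 3 ii). On $\{\tau(x)\le n\}$ it equals one at time $\min\{\tau(x),n-s_0\}$, by the first two properties of $c_*$. Optional stopping gives

$$L_n^*(i,x)\le U_n^+(i,y_0+c_*).$$

Under the actions of Lemma 3 iii), $U_{n-t}^-(i_t,y_t-c_*)$ is a bounded submartingale. Its value at $t=n-s_0$ is at most one. By the third property of $c_*$, it is positive only if $W_{n-s_0}\ge x+s_0B$, which forces $W_n\ge x$. Therefore this policy satisfies

$$P_\pi(\tau(x)\le n)\ge P_\pi(W_n\ge x)\ge U_n^-(i,y_0-c_*).$$

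Finally, $c_n\varphi_n=O(n^{-\delta})$, so $U_n^\pm(i,y)=\Phi(y/\sqrt n)+D_n(y)+O(n^{-\delta})$ uniformly. By (10), a bounded shift of $y$ changes the first two terms by $O(n^{-1/2})$. Since $y_0\pm c_*=ng-x+O(1)$, Lemma 2 gives (15). □

*Remark:* Every power $n^\nu$ with $0<\nu<1/2$ occurs as the order of a premium. Take one state, $1<p<2$, actions $|a|\le1/2$, and rewards $1-|a|^{p/(p-1)}\pm(1+a)$ with fair signs. Then $H(\theta,0)\sim k_p|\theta|^p$ as $\theta\to0$, where $k_p>0$. The second argument of $H$ contributes $O(\log n)$ to (5). Hence, for fixed $z$,

$$\Lambda_n(z)\sim k_p\,n^{1-p/2}\int_0^1t^{-p/2}\,E\big|\sqrt t\,z+\sqrt{1-t}\,Z\big|^p\,dt .$$

The resulting term in (15) dominates the error when $\delta>(p-1)/2$.

*Corollary 1:* Suppose $p=2$, and let

$$\Lambda_n=\sum_{t=1}^{n-1}E\,H\Big(-\frac Z{\sigma\sqrt t},\frac{Z^2-1}{\sigma^2t}\Big).\tag{16}$$

Then $0\le\Lambda_n\le C\log n$. Both optimal probabilities in Theorem 1 equal $\Phi\big((ng+\Lambda_n-x)/(\sigma\sqrt n)\big)+O(n^{-1/2})$, uniformly in $x$. For fixed $\alpha$,

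$$x_n(\alpha)=ng-\sigma\sqrt n\,\Phi^{-1}(\alpha)+\Lambda_n+O(1).\tag{17}$$

*Proof:* The function $H$ is convex, $H(0,0)=0$, and both arguments in (16) have mean zero. Jensen's inequality and (8) give the bounds on $\Lambda_n$. Since $|Z_t-Z|\le\sqrt{t/n}\,(|z|+|Z|)$, (8) also gives

$$|\Lambda_n(z)-\Lambda_n|\le C(1+|z|^3)\sum_{t<n}(tn)^{-1/2}\le C(1+|z|^3).$$

Insert this in (15) and apply Taylor's formula to $\Phi$. Inverting the result gives (17). □

*Corollary 2:* Fix $B>1$. Consider all martingales with $X_0=0$ whose increments are bounded by $B$ in absolute value and have conditional variance one. The supremum of $|P(X_n\le x\sqrt n)-\Phi(x)|$ over these martingales and all $x$ equals

$$\frac{B-B^{-1}}{3\pi\sqrt e}\,\frac{\log n}{\sqrt n}+O(n^{-1/2}).$$

*Proof:* Use one state. An action is a law of $\xi$ on $[-B,B]$ with mean zero and variance one, and $r=1+\xi$. Policies generate exactly the laws of the stated martingales, and $\Delta=q=0$ with $v=0$.

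The inequality $E(B-\xi)(\xi+B^{-1})^2\ge0$ gives $E\xi^3\le B-B^{-1}$. Equality holds for the centered law on $\{B,-B^{-1}\}$. By symmetry, $H(\theta,\lambda)=|\lambda|(B-B^{-1})/6$. As $E|Z^2-1|=4\phi(1)$,

$$\Lambda_n=\tfrac23\phi(1)(B-B^{-1})\log n+O(1).$$

By Corollary 1, the largest excess of an upper tail over the normal tail is $\phi(0)\Lambda_n/\sqrt n+O(n^{-1/2})$. Replacing $X$ by $-X$ treats the other direction. □

## III. Application

### A. The Model

The market moves among finitely many regimes. They form an irreducible Markov chain with stationary law $\mu$, unaffected by the investor. In regime $i$, the next regime $J$ and the vector $R\in[e^{-B},e^B]^d$ of gross returns of $d$ funds have a given joint law.

A portfolio is a point $a$ of the unit simplex, and it earns $r=\log(a\cdot R)$. Thus $W_t$ is the logarithm of the factor by which wealth has grown. With one regime, this is the investment model of [1] without the discretization of wealth. A *menu of size $K$* offers at most $K$ portfolios in each regime. We use $K=\infty$ for the whole simplex.

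Let $a^*(i)$ maximize $E_i\log(a\cdot R)$, and put $R_*=a^*(i)\cdot R$. Let $g,u$ be as in Section II for the whole simplex, and define

$$\xi_*=\log R_*+u(J)-u(i)-g,\qquad\sigma^2=\sum_i\mu_iE_i\xi_*^2,\qquad Y_a=\frac{a\cdot R}{R_*}-1 .$$

Write $Y_j$ for the variable corresponding to the pure fund $j$. Optimality of $a^*(i)$ gives $E_iY_j\le0$, with equality for the funds that it holds.

*Assumption 3:* We have $g>0$ and $\sigma>0$, and $E_iY_j<0$ for every fund $j$ not held by $a^*(i)$.

Within a regime, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$. Let $\eta_i$ be the projection of $\xi_*$ onto the span of the variables $Y_j$ of the held funds. Define

$$\rho^2=\sigma^{-2}\sum_i\mu_i\|\eta_i\|^2\in[0,1].$$

This is the fraction of the variance of growth-optimal wealth, on the logarithmic scale, that is explained by reallocations among the held funds. Constants below depend on the market and on $\alpha$, but never on the menu, $K$ or $n$.

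*Lemma 4:* Every menu containing $a^*(i)$ in each regime satisfies Assumptions 1 and 2 with $p=2$ and with common constants. Let $h_i(\theta)$ be the supremum of $-\Delta(i,a)+\frac12\theta q(i,a)$ over the menu. Then

$$\Lambda_n=\frac1{\sigma^2}\sum_i\mu_i\int_{n^{-1/2}\le|\theta|\le1}\frac{h_i(\theta)}{|\theta|^3}\,d\theta+O(1).\tag{18}$$

*Proof:* Actions do not affect the regimes, so all such menus have the same $g,u$, and $\xi=\xi_*+\log(1+Y_a)$. Let $v$ solve $\sigma^2+v(i)=E_i[\xi_*^2+v(J)]$. Then $q=E_i(\xi^2-\xi_*^2)$.

The variable $1+Y_a$ lies in a fixed compact subset of $(0,\infty)$. Hence, for some $c>0$,

$$\Delta\ge-E_iY_a+c\|Y_a\|^2,\qquad|q|+|m(i,a)-m(i,a^*)|\le C\|Y_a\|\le C\sqrt\Delta.\tag{19}$$

This proves (4) and gives $0\le h_i(\theta)\le C\theta^2$.

We have $H=\sum_i\mu_i\sup_af_{\theta,\lambda}(i,a)$. In this supremum and in $h_i$, only actions with $\Delta\le C(\theta^2+|\lambda|)$ can beat $a^*$. Thus

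$$\sup_af_{\theta,\lambda}(i,a)=h_i(\theta)+\lambda m(i,a^*)+O\big(|\lambda|(|\theta|+|\lambda|^{1/2})\big).$$

In (16), the middle term has mean zero and the errors are summable.

Since $h_i$ is convex with minimum zero at the origin, $Eh_i(Z/(\sigma\sqrt t))$ is nonincreasing in $t$. Its sum can therefore be replaced by its integral over $[1,n]$, at a cost of $O(1)$. For fixed $Z$, substitute $\theta=Z/(\sigma\sqrt t)$, so that $|dt|=2Z^2\sigma^{-2}|\theta|^{-3}|d\theta|$. Changing the range of $|\theta|$ to $[n^{-1/2},1]$ costs at most $CZ^2|\log(|Z|/\sigma)|$, which is integrable. Finally, $E[2Z^2;Z>0]=E[2Z^2;Z<0]=1$. □

For a set $\mathcal T$ of real numbers, put

$$\ell_{\mathcal T}(\theta)=\sup_{t\in\mathcal T\cup\{0\}}\big(t\theta-\tfrac12t^2\big).$$

The next lemma reduces the choice of a menu to the choice of such a set.

*Lemma 5:* Fix a regime $i$.

i) There is a real function $t(a)$ on the simplex such that every menu containing $a^*$ satisfies, for $|\theta|\le1$,

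$$h_i(\theta)\le\|\eta_i\|^2\ell_{\mathcal T}(\theta)+C|\theta|^3,$$

where $\mathcal T$ is the image of the menu under $t(\cdot)$.

ii) There are $t_0\in(0,1]$ and portfolios $a_t$, $|t|\le t_0$, with $a_0=a^*$, such that for finite $\mathcal T\subset[-t_0,t_0]$ the menu $\{a_t:t\in\mathcal T\cup\{0\}\}$ satisfies, for $|\theta|\le1$,

$$h_i(\theta)\ge\|\eta_i\|^2\ell_{\mathcal T}(\theta)-C|\theta|^3 .$$

*Proof:* The variables $Y_a$ lie in a finite-dimensional space of bounded functions, so their essential suprema are at most $C\|Y_a\|$. Taylor's formula gives

$$-\Delta+\tfrac12\theta q=E_iY_a+\theta\langle\xi_*,Y_a\rangle-\tfrac12\|Y_a\|^2+O\big(\|Y_a\|^3+|\theta|\|Y_a\|^2\big).\tag{20}$$

i) Let $Y_a^0=\sum a_jY_j$, with the sum taken over the held funds. Define $t(a)$ so that $t(a)\eta_i$ is the projection of $Y_a^0$ onto $\eta_i$. If $\eta_i=0$, take $t(a)=0$.

Only portfolios for which the left side of (20) is nonnegative matter. For these, (19) gives $\|Y_a\|\le C|\theta|$ and $|E_iY_a|\le C\theta^2$. By Assumption 3, their total weight on the other funds is $O(\theta^2)$. Hence $\|Y_a-Y_a^0\|\le C\theta^2$. Now use (20) together with

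$$E_iY_a\le0,\qquad\langle\xi_*,Y_a^0\rangle=t(a)\|\eta_i\|^2,\qquad\|Y_a^0\|^2\ge t(a)^2\|\eta_i\|^2 .$$

ii) Write $\eta_i=\sum\zeta_jY_j$ over the held funds. Since $\sum a_j^*Y_j=0$, we may subtract a multiple of $a^*$ from $\zeta$ to make $\sum\zeta_j=0$. Then $a_t=a^*+t\zeta$ is a portfolio for small $|t|$, with $Y_{a_t}=t\eta_i$ and $E_iY_{a_t}=0$. The maximizer in $\ell_{\mathcal T}(\theta)$ has $|t|\le2|\theta|$, so (20) gives the claim. □

### B. The Best Menu

*Theorem 2:* Under Assumption 3, fix $\alpha\in(0,1)$. Uniformly in $n\ge2$ and $1\le K\le\infty$, the supremum of $x_n(\alpha)$ over all menus of size $K$ equals

$$ng-\sigma\sqrt n\,\Phi^{-1}(\alpha)+\rho^2K\tanh\frac{\log n}{2K}+O(1).$$

For $K=\infty$ the third term is read as $\frac12\rho^2\log n$. The value is attained, up to $O(1)$, by a menu that does not depend on $\alpha$.

*Proof:* Put $k(K)=K\tanh(\log n/(2K))$. As a function of real $K>0$, it is increasing, 1-Lipschitz and at most $K$.

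Since $t\theta-t^2/2=\theta^2/2-(\theta-t)^2/2$, the maximizer in $\ell_{\mathcal T}(\theta)$ is the point nearest to $\theta$. For consecutive positive points $t<t'$ of $\mathcal T$, splitting the integral at their midpoint gives

$$\int_t^{t'}\frac{\ell_{\mathcal T}(\theta)}{\theta^3}\,d\theta=\frac{t'-t}{t'+t}=\tanh\Big(\frac12\log\frac{t'}t\Big).\tag{21}$$

The same identity holds on the negative axis, with absolute values.

For the upper bound, let $K$ be finite and add $a^*$ to the menu, which cannot decrease $x_n(\alpha)$. By Lemma 5 i), $h_i$ is bounded in terms of a set $\mathcal T$ with at most $K$ nonzero points. The error $C|\theta|^3$ contributes $O(1)$ to (18).

Add the points $\pm n^{-1/2}$ and $\pm1$ to $\mathcal T$. The range of integration in (18) is then cut into at most $K+2$ intervals, whose logarithmic lengths sum to $\log n$. By (21) and the concavity of $\tanh$ on $[0,\infty)$,

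$$\int_{n^{-1/2}\le|\theta|\le1}\ell_{\mathcal T}(\theta)|\theta|^{-3}d\theta\le k(K+2)\le k(K)+2 .$$

Thus $\Lambda_n\le\rho^2k(K)+O(1)$, and (17) gives the upper bound. For $K=\infty$, use $\ell_{\mathcal T}\le\theta^2/2$ instead.

For the lower bound with $K\le4$, the menu $\{a^*\}$ suffices, because $\Lambda_n\ge0$ and $k(K)\le4$. For finite $K\ge5$, put $l=\lfloor(K-3)/2\rfloor$ and use Lemma 5 ii) with

$$\mathcal T=\{\pm t_0n^{-j/(2l)}:0\le j\le l\}.\tag{22}$$

The menu has at most $2l+3\le K$ portfolios. By (21), the integral of $\ell_{\mathcal T}|\theta|^{-3}$ over $t_0n^{-1/2}\le|\theta|\le t_0$ equals $k(2l)\ge k(K)-4$. Moving to the range in (18) loses at most $\log(1/t_0)$. Hence $\Lambda_n\ge\rho^2k(K)-O(1)$, and (17) applies. The case $K=\infty$ follows by letting $K$ grow. □

*Corollary 3:* Suppose also that $\rho>0$. The best menu of size $K_n$ attains a wealth target within a bounded factor of that of unrestricted allocation, as $n\to\infty$, if and only if

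$$\liminf_{n\to\infty}K_n/(\log n)^{3/2}>0 .$$

*Proof:* By Theorem 2, the logarithmic loss is $\rho^2K(x-\tanh x)+O(1)$, where $x=\log n/(2K)$. The quantity $x-\tanh x$ lies between constant multiples of $\min\{x,x^3\}$. Thus the main term has order $\min\{\log n,(\log n)^3/K^2\}$. □

## IV. Results and Interpretations

*The policy.* With $s$ stages left and surplus $y$, the policy of Lemma 3 solves an average-reward problem whose variance weight is $\theta=-y/(\sigma^2s)$. It seeks variance when behind schedule and avoids it when ahead. In (5), the surplus is conditioned to finish exactly at the target. The premium is therefore the gain collected along the paths on which success is in doubt. Its form resembles the extra logarithmic utility of an insider who knows a terminal value [23].

*The value of an option.* The first two terms of (2) describe the growth-optimal policy, up to $O(1)$. For $K$ much smaller than $\log n$, the third term is close to $\rho^2K$. On average, each of these options multiplies the attainable wealth by $e^{\rho^2}\le e$. The gain saturates once $K$ exceeds $\log n$.

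With one regime, $\rho>0$ whenever the growth-optimal portfolio holds a riskless fund and $\sigma>0$. Indeed, the $Y_j$ of that fund is a strictly decreasing function of $\xi_*$. In a complete market $\rho=1$, and the endpoint $K=\infty$ agrees with Strassen's term [12].

*The retirement date.* Inverting (2) in $n$ shows the effect on a fixed large logarithmic target $x$. The best menu of size $K$ advances the earliest date at which confidence $\alpha$ is possible by

$$\frac{\rho^2K}{g}\tanh\frac{\log x}{2K}+O(1)$$

periods, relative to the growth-optimal policy. For the *mean* date, that policy is optimal up to a bounded term in the independent-returns setting of [8], [9].

*The design of the menu.* The portfolios in (22) lie on one line in each regime, whatever the number of funds. They approach $a^*$ geometrically from both sides.

Equally spaced weights, as used in [1], are much less efficient. Suppose that the fund returns are linearly independent in each regime and the weights are multiples of $1/N$. Add $a^*$ to this menu. By (19), at most one grid point contributes to $h_i$ on $|\theta|\le c/N$, and it adds $O(1)$ to (18). The remaining range adds at most $\rho^2\log N+O(1)$. When $\rho>0$, a bounded loss thus requires $N$ of order at least $\sqrt n$.

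*The Australian data.* Give equal probability to the seven yearly return vectors in Table I of [1]. Then $E(R_2/R_1)\approx0.992$ and $E(R_3/R_1)\approx0.994$. The growth-optimal portfolio holds only the first fund, Assumption 3 holds, and $\rho=0$. By Theorem 2, no menu improves the attainable wealth of that fund by more than a bounded factor, however long the horizon. This is consistent with the small effect of enlarging the menu reported in [1]. Our constants are not explicit, so the theorem does not predict the size of that effect at twenty years.

## V. Conclusion

Under Assumptions 1 and 2, the long-horizon target hitting problem reduces to the average-reward problems of Definition 1, with the error stated in Theorem 1. For a retirement fund satisfying Assumption 3, this reduction determines the value of the best menu of every size up to a bounded factor in wealth.

We have not identified the bounded term in (2), which matters at practical horizons. Nor have we treated discounting, continuing contributions, or optimal policies with different variances. The last case would need barriers built around a non-Gaussian profile.
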